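# PRODUCTION GAMES WITH SYNERGIES: CORE DEFICIT, CYCLES AND CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In separable production games with transferable utility, the duality gap bounds the core deficit. This paper determines how much of that bound survives when firms linked in a network can save cost together. Savings are pairwise and nonnegative. Firm $i$ has at most $w_i$ at stake in them, and its own cost falls at most $\rho_i\le+\infty$ short of convexity. Among firms with finite $\rho_i$, resource use is affine and savings are concave. Let $\tau$ be the least price of removing some firms, at $w_i$ apiece, and convexifying, at $\rho_i$ apiece, all that remain connected to a cycle. The deficit exceeds the gap by at most $\tau$. The main result is a matching lower bound: for every network and all $w,\rho$, some game has zero duality gap and a deficit of at least an absolute constant times $\tau$. In particular, among subadditive games on a given interaction graph, with marginal savings bounded by $w$, the worst deficit has the order of the minimum weight of a feedback vertex set.

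*Key words and phrases:* production games, core deficit, duality gap, interaction network, feedback vertex set.

## 1. Introduction

A finite set $I$ of firms must divide the cost of joint production. Coalition $S\subseteq I$ could manage alone at cost $C_S\in\mathbb R$, with $C_\emptyset=0$. Write $c(S):=\sum_{i\in S}c_i$, and call a profile of charges $c\in\mathbb R^I$ *stable* if $c(S)\le C_S$ for all $S$. The *core deficit*
$$d:=C_I-\max\{c(I): c\text{ is stable}\}$$
is the smallest subsidy that keeps the firms together. It is also known as the additive cost of stability [2], and it vanishes exactly when the core is nonempty. By linear programming duality [6], [14],
$$C_I-d=\min\Big\{\sum_S\lambda_SC_S:\ \lambda\ge0,\ \sum_{S\ni i}\lambda_S=1\text{ for all }i\Big\}.\tag{1}$$
The weights $\lambda$ admitted in (1) are called *balanced*.

Flåm [8] gives two reasons why a production game may have a small deficit. Convex, separable data yield $d=0$ (his Proposition 2.1). Without convexity, shadow prices still yield
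$$d\le\delta,\tag{2}$$
where $\delta$ is the duality gap of the grand coalition (his Proposition 4.3). So a zero gap ensures a nonempty core (his Theorem 4.1). His format permits joint costs, but (2) is proved under a hypothesis on additive estimates, which is a form of separability. That hypothesis cannot simply be dropped.

**EXAMPLE 1.1.** Let $I=\mathbb Z_3$ and $\beta,\rho\ge0$. Firm $i$ assigns a share $t_i\in[0,1]$ of its plant to a venture with firm $i+1$, and the rest to a venture with firm $i-1$. Dividing the plant costs $2\rho\min\{t_i,1-t_i\}$. The venture between $i$ and $i+1$ saves $\beta\min\{t_i,1-t_{i+1}\}$. No commodity is traded, so $\delta=0$.

Singletons have cost $0$ and pairs have cost $-\beta$. The grand coalition does best either by running one venture or by dividing every plant evenly, as Proposition 4.1 will confirm. Hence $C_I=\min\{-\beta,\,3\rho-3\beta/2\}$ and
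$$d=\min\{\beta/2,\ 3\rho\}.$$
Two remedies compete here: break the cycle, or pay for all the nonconvexity. ■

The example raises two questions. On which networks does (2) survive? And where it fails, how large a correction is unavoidable?

Both are answered below by one combinatorial quantity $\tau$, defined in (5). It depends on the network, on the firms' stakes in their joint savings, and on their lack of convexity. For every choice of these data, the games defined in Section 2 satisfy
$$10^{-9}\,\tau\ \le\ \sup\,(d-\delta)\ \le\ \tau .$$
The constant on the right is best possible. The one on the left has not been optimized. What matters is that it depends neither on the number of firms, nor on their degrees, nor on how unequal they are.

The closest earlier work concerns games on interaction graphs, introduced by Myerson [12]. Le Breton, Owen and Weber [9] showed that forests are exactly the graphs on which all superadditive surplus games of that kind have nonempty cores. Demange [7] gave an explicit core allocation on trees. For other graphs, Meir, Zick, Elkind and Rosenschein [11] bounded the *multiplicative* cost of stability by the treewidth plus one. Bousquet, Li and Vetta [5] placed its worst case between a constant times a fixed power of their thicket number and that number itself. They also showed that no single power is right for all graphs.

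Such width parameters cannot control the additive deficit, which accumulates over disjoint copies of Example 1.1. To my knowledge, no earlier estimate of it is of the right order on every graph. The upper bound here combines arguments from [7], [8] and [15]. The lower bound is the contribution.

Section 2 sets up the games and proves the upper bound. Section 3 contains the graph theory, chiefly an estimate for random three-colourings. Section 4 proves the lower bound and draws consequences.

Graphs are finite and simple. A graph $H$ has $|H|$ vertices and $\|H\|$ edges. Its *cycle rank* $r(H)$ is $\|H\|-|H|$ plus the number of components. A *feedback vertex set* is a set of vertices meeting every cycle. Probability and expectation are written $\mathbf P$ and $\mathbf E$, and $+\infty\cdot0=0$.

## 2. Production games with synergies

Let $\mathbb E$ be a real vector space of commodities, and $\mathbb Y$ a nonempty set of linear prices on it. Firm $i$ has a plan set $\mathbb X_i$, a cost $f_i:\mathbb X_i\to\mathbb R\cup\{+\infty\}$, a resource map $g_i:\mathbb X_i\to\mathbb E$, and a penalty $h_i:\mathbb E\to\mathbb R\cup\{+\infty\}$.

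The firms are the vertices of a graph $G$. Each edge, or *link*, $ij$ carries a saving $b_{ij}:\mathbb X_i\times\mathbb X_j\to\mathbb R_+$, available to coalitions that contain both ends. Put
$$f_S(x_S):=\sum_{i\in S}f_i(x_i)-\sum_{ij\subseteq S}b_{ij}(x_i,x_j),\qquad g_S(x_S):=\sum_{i\in S}g_i(x_i),$$
and $h_S(e):=\inf\{\sum_{i\in S}h_i(e_i):\sum_{i\in S}e_i=e\}$. In the format of [8], coalition $S$ has cost
$$C_S:=\inf_{x_S}\{f_S(x_S)+h_S(g_S(x_S))\}.\tag{3}$$
We assume that $h_S>-\infty$ and that every $C_S$ is finite.

Let $h_i^*(y):=\sup_e\{\langle y,e\rangle-h_i(e)\}$. At price $y\in\mathbb Y$, the Lagrangian value of $S$ is
$$C_S^y:=\inf_{x_S}\{f_S(x_S)+\langle y,g_S(x_S)\rangle\}-\sum_{i\in S}h_i^*(y)\ \le\ C_S.\tag{4}$$
The *duality gap* is $\delta:=C_I-\sup_yC_I^y$. It agrees with the gap in [8] when $h_I$ equals its biconjugate.

**DEFINITION** (Type of a game). Let $w\in[0,+\infty)^I$ and $\rho\in[0,+\infty]^I$. Game (3) has *type* $(G,w,\rho)$ if the following hold.

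- For each $i$, the *stake* $\sum_{j}\sup b_{ij}$, summed over the neighbours of $i$, is at most $w_i$.
- If $\rho_i<+\infty$, then $\mathbb X_i$ is convex, $g_i$ is affine, and $f_i(\sum_k\lambda_kx^k)\le\sum_k\lambda_kf_i(x^k)+\rho_i$ for all finite convex combinations of plans.
- If $\rho_i,\rho_j<+\infty$ and $ij$ is a link, then $b_{ij}$ is jointly concave.

Thus $\rho_i$ bounds the lack of convexity of $f_i$ in the sense of Aubin and Ekeland [1]. In the language of [8], it bounds the vertical convexity deficit of the epigraph. When $\rho\equiv+\infty$, only the stakes are restricted, and plan sets may be discrete.

**DEFINITION** (Feedback cost). For $W\subseteq I$, let $Z(W)$ consist of the firms in those components of $G-W$ that contain a cycle. The *feedback cost* is
$$\tau=\tau(G,w,\rho):=\min_{W\subseteq I}\{w(W)+\rho(Z(W))\}.\tag{5}$$

When $\rho\equiv+\infty$, this is the minimum $w$-weight of a feedback vertex set.

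**PROPOSITION 2.1** (Upper bound on the deficit). *Every game of type $(G,w,\rho)$ has $d\le\delta+\tau$.*

*Proof.* We may suppose $\delta<+\infty$. Fix $y$ with $C_I^y>-\infty$. It suffices to find a stable $c$ with $c(I)\ge C^y_I-\tau$.

Each $h_i^*(y)$ is finite. Put $F_i:=f_i+\langle y,g_i\rangle-h_i^*(y)$ and
$$K_S:=C_S^y=\inf_{x_S}\Big\{\sum_{i\in S}F_i(x_i)-\sum_{ij\subseteq S}b_{ij}(x_i,x_j)\Big\}.$$
Since $K_i\le C_i$ and $-\infty<K_I\le\sum_iK_i$, all $K_i$ are finite. So are all $K_S$, the savings being bounded. For disjoint $S,T$, and for $i\in S$,
$$K_{S\cup T}\le K_S+K_T,\quad\text{with equality if no link joins $S$ to $T$},\tag{6}$$
$$K_S\ge K_{S\setminus i}+K_i-w_i.\tag{7}$$
Let $W$ attain (5), and put $Z:=Z(W)$ and $U:=I\setminus(W\cup Z)$. Then $U$ induces a forest, and no link joins $U$ to $Z$. We charge the three groups separately.

*Firms in $U$.* Following [7], root each tree, let $T_i$ comprise $i$ and its descendants, and charge $c_i:=K_{T_i}-K_{T_i\setminus i}$. By (6) and induction, $c(T_i)=K_{T_i}$, whence $c(U)=K_U$.

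If $S\subseteq U$ is connected with top vertex $i$, then $T_i\setminus S$ is a disjoint union of sets $T_j$. So $c(S)=K_{T_i}-\sum_jK_{T_j}\le K_S$ by (6). Summing over components gives $c(S)\le K_S$ for all $S\subseteq U$.

*Firms in $Z$.* These have finite $\rho_i$, since $\tau\le w(I)$. Take balanced weights $\lambda_S$ on the subsets of $Z$, and an $\eta$-optimal plan $x^S$ for each $K_S$. As in [15] and [8], average the plans: $\bar x_i:=\sum_{S\ni i}\lambda_Sx_i^S$. Then
$$F_i(\bar x_i)\le\sum_{S\ni i}\lambda_SF_i(x_i^S)+\rho_i.$$
For a link $ij$ in $Z$, put $p:=\sum_{S\ni i,j}\lambda_S$. For some $(x_i',x_j')\in\mathbb X_i\times\mathbb X_j$,
$$(\bar x_i,\bar x_j)=\sum_{S\ni i,j}\lambda_S(x_i^S,x_j^S)+(1-p)(x_i',x_j').$$
Since $b_{ij}$ is concave and nonnegative, $b_{ij}(\bar x_i,\bar x_j)\ge\sum_{S\ni i,j}\lambda_Sb_{ij}(x_i^S,x_j^S)$. Add up and let $\eta\downarrow0$ to get $K_Z\le\sum_S\lambda_SK_S+\rho(Z)$. By (1), there are charges with $c(S)\le K_S$ for all $S\subseteq Z$ and $c(Z)\ge K_Z-\rho(Z)$.

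*Firms in $W$.* Charge $c_i:=K_i-w_i$.

For any $S\subseteq I$, relations (6), (7) and (4) now give
$$c(S)\le K_{S\cap U}+K_{S\cap Z}+\sum_{i\in S\cap W}(K_i-w_i)\le K_S\le C_S.$$
Finally, $c(I)\ge K_U+K_Z+\sum_{i\in W}K_i-\tau\ge K_I-\tau$. ■

In Example 1.1, $\tau=\min\{2\beta,3\rho\}$, so $d=\tau$ once $\beta\ge6\rho$. The coefficient of $\rho$ in (5) therefore cannot be lowered. Nor can that of $w$.

**EXAMPLE 2.1** (Losing almost a whole stake). Let $\rho\equiv+\infty$, let there be no commodities, and give every firm the plan set $\{1,\dots,k\}$. Join two firms $u,v$ by $k$ internally disjoint paths $u,p_{l,0},\dots,p_{l,k},v$, where $l=1,\dots,k$. Write $\oplus$ for addition modulo $k$ on the plan set. Each $f_i$ is a sum of fees, one for each link at $i$, as follows.

- On the link $p_{l,t-1}p_{l,t}$, each end pays $1$ unless its plan is $t$. The link saves $2$ if both ends choose the same plan and that plan is not $t$.
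- On the link $up_{l,0}$, firm $u$ pays $1$. The link saves $1$ if its ends agree.
- On the link $p_{l,k}v$, firm $v$ pays $1/k$. The link saves $1/k$ if $p_{l,k}$ chooses $x_v\oplus l$.

Firm $v$ has stake $1$ and meets every cycle, so $\tau\le1$. A link not at $v$ has net cost $0$ if its ends agree, and at least $1$ otherwise. If all firms but $v$ agree, exactly one link at $v$ recovers its fee. Hence $C_I=1-1/k$.

For each plan $a$, the coalition $\{u\}\cup\{p_{l,t}:t<a\}$ reaches cost $0$ by choosing $a$ throughout. The coalition $\{v\}\cup\{p_{l,t}:t\ge a\oplus l\}$ reaches cost $0$ by choosing $a$ at $v$ and $a\oplus l$ on path $l$. Every firm belongs to exactly $k$ of these $2k$ coalitions. By (1), $d\ge1-1/k$. ■

## 3. Colourings, frustration and cycle rank

Example 2.1 uses a network designed for the purpose. A lower bound for all networks must also handle those whose cycles are long and overlap heavily. This section provides the tools.

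Colour the vertices of a graph $H$ by a map $\chi$ into $\mathbb Z_3$. Put $\sigma_{ij}:=1$ if $\chi_i=\chi_j$, and $\sigma_{ij}:=-1$ otherwise. An assignment of signs $s_i=\pm1$ *violates* the edge $ij$ if $s_i\ne\sigma_{ij}s_j$. The *frustration* $\varphi(H)$ is the least number of edges violated by any assignment. It is superadditive over edge-disjoint subgraphs.

Throughout this section the colours are independent and uniform. We shall show that $\mathbf E\varphi(H)$ is at least a fixed multiple of $r(H)$. The difficulty is that the edge signs are dependent, and a dense graph has far more independent cycles than random colours. So sparse and dense graphs need different arguments.

First, some bookkeeping. Suppose $H$ has minimum degree at least $2$. Mark every vertex of degree at least $3$, and one vertex in each component that is a cycle. The marked vertices cut the edges into *threads*: paths or cycles with marked ends and unmarked interior.

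There are at most $3r(H)$ threads. Indeed, a cycle component has one. Any other component, with rank $r$, $t$ threads and $m$ marked vertices, has $t-m=r-1$ and $3m\le2t$, so $t\le3(r-1)$.

Orient each thread. Given signs at the marked vertices, *propagate* them along each thread so that only its final edge can be violated. That edge is not violated if some assignment with the same end signs satisfies the whole thread.

**PROPOSITION 3.1** (Sparse graphs). *Put $D:=672$. If the vertices of $H$ can be ordered so that each has at most $D$ earlier neighbours, then $\mathbf E\varphi(H)\ge10^{-6}r(H)$.*

*Proof.* Deleting a vertex of degree at most $1$ changes neither side. So assume that $H$ has minimum degree at least $2$ and that $r:=r(H)\ge1$.

Insert the vertices in order. Each insertion raises the cycle rank by at most $D$. Call a vertex *closing* if it raises the rank. There are $N\ge r/D$ closing vertices. For each of them, $v$, fix a cycle $Q_v$ through $v$ whose other vertices come earlier. Let $\sigma(Q_v)$ be the product of its edge signs.

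Call $v$ *live* if its two neighbours on $Q_v$ have different colours. This has probability $2/3$. By Markov's inequality, with probability at least $1/2$ there are at least $N/3$ live vertices.

Condition on the colours before $v$, and suppose $v$ is live. The two edges of $Q_v$ at $v$ have sign product $-1$ for two colours of $v$, and $+1$ for the third. Hence
$$\text{each value of $\sigma(Q_v)$ has conditional probability $1/3$ or $2/3$.}\tag{8}$$
A cycle with sign product $-1$ forces a violation, so $\mathbf E\varphi(H)\ge2/9$. This settles the case $r<24D$.

Now let $r\ge24D$. For a fixed edge set $B$, let $\mathcal A_B$ be the event that
$$\sigma(Q_v)=(-1)^{|Q_v\cap B|}\quad\text{for every closing }v.$$
Let $M_v$ be the indicator of the equation for $v$, multiplied by $3/2$ if $v$ is live. It depends only on the colours up to $v$. By (8), its conditional mean given the earlier colours is at most $1$. So $\mathbf E\prod_vM_v\le1$, and therefore
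$$\mathbf P(\mathcal A_B\text{ holds and at least $N/3$ vertices are live})\le(2/3)^{r/(3D)}.$$

Put $\eta:=4\cdot10^{-6}$, and suppose $\varphi(H)\le\eta r$. Keep an optimal assignment at the marked vertices and propagate it. The resulting set $B$ of violated edges consists of at most $\eta r$ final edges of threads. Multiplying signs around each $Q_v$ shows that $\mathcal A_B$ holds. The number of such sets $B$ is at most
$$\sum_{j\le\eta r}\binom{3r}{j}\le(9/\eta)^{\eta r}\le(3/2)^{r/(6D)},$$
because $\eta\ln(9/\eta)<10^{-4}<\ln(3/2)/(6D)$. Consequently,
$$\mathbf P(\varphi(H)\le\eta r)\le\tfrac12+(2/3)^{r/(6D)}\le\tfrac12+(2/3)^4<\tfrac34 .$$
Thus $\mathbf E\varphi(H)\ge\eta r/4$. ■

For dense graphs we use the contraction principle of Ledoux and Talagrand [10], in the form given in [13, Lemma 26.9]. If $T$ is a finite set of real vectors, the functions $\psi_v:\mathbb R\to\mathbb R$ are $1$-Lipschitz, and the $\epsilon_v$ are independent fair signs, then
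$$\mathbf E\max_{t\in T}\sum_v\epsilon_v\psi_v(t_v)\le\mathbf E\max_{t\in T}\sum_v\epsilon_vt_v.\tag{9}$$

**PROPOSITION 3.2** (Dense graphs). *Every graph satisfies $\mathbf E\varphi(H)\ge\|H\|/24-7|H|$.*

*Proof.* Choose a bipartite subgraph $H'$, with sides $A$ and $B$, that has $m\ge\|H\|/2$ edges. Below, adjacency $\sim$ and degrees $n_v$ refer to $H'$.

For $v\in B$, $k\in\mathbb Z_3$ and $s\in\{\pm1\}^A$, put
$$p_{vk}(s):=\sum_{a\sim v,\ \chi_a=k}s_a,\qquad R_{vk}(s):=2p_{vk}(s)-\sum_{l}p_{vl}(s).$$
If $v$ has colour $k$, then $R_{vk}(s)=\sum_{a\sim v}\sigma_{av}s_a$. Choosing the signs on $B$ optimally therefore gives
$$m-2\varphi(H')=\max_s\sum_{v\in B}|R_{v\chi_v}(s)|.$$
With $\xi_{vk}$ the indicator of $\chi_v=k$, the right-hand side is at most
$$\sum_{v\in B}\max_s\frac13\sum_k|R_{vk}(s)|\ +\ \sum_k\max_s\sum_{v\in B}\Big(\xi_{vk}-\frac13\Big)|R_{vk}(s)|.\tag{10}$$

For the first sum, let $n_{vk}$ count the neighbours of $v$ with colour $k$. Then
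$$\sum_kR_{vk}^2=4\sum_kp_{vk}^2-\Big(\sum_kp_{vk}\Big)^2\le4\sum_kn_{vk}^2,\qquad \mathbf E\sum_kn_{vk}^2=\frac{n_v^2+2n_v}{3}.$$
By the inequalities of Cauchy–Schwarz and Jensen, the term for $v$ has mean at most $\frac23(n_v+1)$. So the first sum has mean at most $\frac23(m+|B|)$.

For the second sum, fix $k$ and condition on the colours in $A$. This fixes the functions $R_{vk}$. By Jensen's inequality, replacing each $1/3$ by an independent copy $\xi'_{vk}$ of $\xi_{vk}$ can only raise the expected maximum. The differences $\xi_{vk}-\xi'_{vk}$ have the law of $\epsilon_v\zeta_v$, where the $\zeta_v\in\{0,1\}$ are independent of the fair signs $\epsilon_v$. Apply (9) with $\psi_v(t)=\zeta_v|t|$. The expected maximum is then at most
$$\mathbf E\max_s\sum_{v\in B}\epsilon_vR_{vk}(s)=\mathbf E\sum_{a\in A}\Big|\sum_{v\sim a}\epsilon_v\Big|\le\sum_{a\in A}\sqrt{n_a}.$$
Since $3\sqrt n\le n/6+27/2$, the second sum in (10) has mean at most $m/6+27|A|/2$. Altogether,
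$$2\,\mathbf E\varphi(H')\ge m-\tfrac23(m+|B|)-\tfrac16m-\tfrac{27}2|A|\ge\tfrac1{12}\|H\|-14|H|.\quad■$$

**PROPOSITION 3.3** (Frustration and cycle rank). *Every graph satisfies $\mathbf E\varphi(H)\ge\kappa\,r(H)$, where $\kappa:=10^{-6}$.*

*Proof.* Repeatedly delete a vertex of current degree at most $D=672$. Let $H_1$ be what remains, possibly nothing. Then $|H_1|\le\|H_1\|/336$, and Proposition 3.2 gives $\mathbf E\varphi(H_1)\ge\|H_1\|/48$.

Let $H_2$ be $H$ without the edges of $H_1$. List the vertices of $H_1$ first, and then the others in reverse order of deletion. Proposition 3.1 applies to $H_2$ with this order. The claim follows from $\varphi(H)\ge\varphi(H_1)+\varphi(H_2)$ and $r(H)\le\|H_1\|+r(H_2)$. ■

The last tool converts cycle rank into weighted feedback sets. It is a simple form of the degree-weighting argument of Becker and Geiger [4] and of Bafna, Berman and Fujito [3]. A proof is supplied for the form needed here.

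**PROPOSITION 3.4** (Packing cycle rank). *Let $G_0$ be a graph with vertex weights $w_i\in[0,+\infty)$. There are a feedback vertex set $F$, and numbers $\alpha_H\ge0$ indexed by the subgraphs $H$ of minimum degree at least $2$, such that*
$$\sum_H\alpha_H\deg_H(i)\le w_i\ \text{ for all }i,\qquad w(F)\le4\sum_H\alpha_Hr(H).$$

*Proof.* Use induction on $|G_0|$. For a forest take $F=\emptyset$. Otherwise let $H$ be the largest subgraph of minimum degree at least $2$. It contains every cycle.

Let $\alpha$ be the largest number for which $w':=w-\alpha\deg_H$ is nonnegative, and choose $v$ with $w'_v=0$. Apply the induction hypothesis to $G_0-v$ and $w'$, obtaining a set $F'$ and coefficients. Add the coefficient $\alpha_H:=\alpha$. The first requirement then holds.

Let $F\subseteq F'\cup\{v\}$ be an inclusion-minimal feedback vertex set of $G_0$. Each member of $F$ lies on a cycle that avoids the other members. These cycles are linearly independent modulo $2$, so $|F|\le r(H)$. Hence
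$$\sum_{i\in F}\deg_H(i)\le2|F|+\sum_{i\in H}(\deg_H(i)-2)\le4r(H).$$
Thus $w(F)\le w'(F')+4\alpha r(H)$, which gives the second requirement. ■

## 4. Core deficit and feedback cost

Fix any type $(G,w,\rho)$. We first turn each colouring into a game whose deficit is exposed by three coalitions.

Let $\mathcal B$ be the polytope of link weights $\beta\ge0$ with $\sum_j\beta_{ij}\le w_i$ for all $i$. For a colouring $\chi$ of $G$ and $x\in[-1,1]^I$, put
$$\Psi(\beta,\chi,x):=\sum_i\rho_i(1-|x_i|)+\frac14\sum_{ij}\beta_{ij}\,|x_i-\sigma_{ij}x_j|.$$
Let $\Omega$ consist of those $x\in\{-1,0,1\}^I$ that have $x_i\neq0$ whenever $\rho_i=+\infty$.

**PROPOSITION 4.1** (The game of a colouring). *For every $\beta\in\mathcal B$ and every colouring $\chi$, there is a game of type $(G,w,\rho)$, with all savings concave, such that*
$$\delta=0\qquad\text{and}\qquad d\ge C_I=\min_{x\in\Omega}\Psi(\beta,\chi,x).$$
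*In that game, each of the three coalitions $S_k:=\{i:\chi_i\in\{k,k+1\}\}$ has $C_{S_k}\le0$.*

*Proof.* Take $g_i=0$, and let $h_i$ equal $0$ at the origin and $+\infty$ elsewhere. Then $C_I^y=C_I$ for all $y$, so $\delta=0$.

Let $\mathbb X_i=[-1,1]$, and let $f_i(x_i)$ be $\rho_i(1-|x_i|)$ plus one affine fee for each link at $i$. The fees and savings are these.

- If $\chi_i=\chi_j$, each end pays $\beta_{ij}/4$, and $b_{ij}:=\frac14\beta_{ij}(2-|x_i-x_j|)$.
- If $\chi_j=\chi_i+1$, firm $i$ pays $\frac14\beta_{ij}(1+x_i)$, firm $j$ pays $\frac14\beta_{ij}(1-x_j)$, and $b_{ij}:=\frac12\beta_{ij}\min\{1+x_i,\,1-x_j\}$.

Each $b_{ij}$ is concave with values in $[0,\beta_{ij}]$. Each $f_i$ lies between an affine function and that function plus $\rho_i$. So the game has the required type.

In both cases, the two fees less the saving equal $\frac14\beta_{ij}|x_i-\sigma_{ij}x_j|$. Hence $f_I=\Psi(\beta,\chi,\cdot)$.

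To see that the minimum is attained in $\Omega$, take any $x$ of finite cost. Draw $t$ uniformly from $(0,1)$, and replace $x_i$ by its sign if $|x_i|>t$, and by $0$ otherwise. For each $t$ this rounding is odd and nondecreasing, and its mean is the identity. It therefore preserves, in expectation, every $|x_i|$ and every $|x_i\pm x_j|$. So some point of $\Omega$ costs no more than $x$.

Finally, let $S_k$ choose $x_i=1$ on colour $k$ and $x_i=-1$ on colour $k+1$. Then all terms $\rho_i(1-|x_i|)$ vanish, internal links have net cost $0$, and members pay no fees on links to colour $k+2$. Thus $C_{S_k}\le0$. Every firm lies in exactly two of the three coalitions, so every stable $c$ has $c(I)\le0$. Hence $d\ge C_I$. ■

On a triangle with three colours this is Example 1.1, with $t_i=(1+x_i)/2$ and a constant added to each firm's cost.

**THEOREM 4.1** (The feedback cost is unavoidable). *For every graph $G$, every $w\in[0,+\infty)^I$ and every $\rho\in[0,+\infty]^I$, some game of type $(G,w,\rho)$ has*
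$$\delta=0\qquad\text{and}\qquad d\ge10^{-9}\,\tau(G,w,\rho).$$

*Proof.* Let $\chi$ be a uniformly random colouring, and put
$$\Gamma:=\max_{\beta\in\mathcal B}\ \mathbf E\min_{x\in\Omega}\Psi(\beta,\chi,x).$$
By Proposition 4.1, some game of the given type has $\delta=0$ and $d\ge C_I\ge\Gamma$. We shall prove
$$\tau\le236\,\Gamma/\kappa,\tag{11}$$
which suffices. The plan is to extract link lengths from $\Gamma$ by duality, and then round them to a set $W$ for (5).

*Step 1: duality.* Call a map from colourings to $\Omega$ a *response*. There are finitely many responses, and the expected value of $\Psi$ under each is affine in $\beta$. By the minimax theorem, one probability distribution over responses keeps that value at most $\Gamma$ for all $\beta\in\mathcal B$.

Draw a response from this distribution, independently of $\chi$, and let $x$ be the resulting plan. Put
$$z_i:=\mathbf P(x_i=0),\qquad \ell_{ij}:=\mathbf E|x_i-\sigma_{ij}x_j|.$$
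Then
$$\sum_i\rho_iz_i\le\Gamma,\qquad\sum_{ij}\beta_{ij}\ell_{ij}\le4\Gamma\quad\text{for all }\beta\in\mathcal B.\tag{12}$$
Linear programming duality, applied to the second inequality, gives numbers $u_i\ge0$ with $\ell_{ij}\le u_i+u_j$ on each link and $\sum_iw_iu_i\le4\Gamma$. Since $z_i=1-\mathbf E|x_i|$, every link satisfies
$$|z_i-z_j|\le\ell_{ij}\le u_i+u_j.\tag{13}$$

*Step 2: breaking the cycles where $z$ is small.* Put $\theta:=\kappa/12$, and let $G_0$ be induced by the firms with $z_i\le\theta$. Consider a subgraph $H$ of $G_0$ with minimum degree at least $2$.

Give each marked vertex $i$ of $H$ the sign $x_i$, or $+1$ if $x_i=0$, and propagate. A thread contains at most one violated edge. It contains none if $x$ is nonzero at its ends and $x_i=\sigma_{ij}x_j$ all along it. As the $x_i$ are integers,
$$\varphi(H)\le\sum_{ij\in H}|x_i-\sigma_{ij}x_j|+\#\{\text{threads with an end where }x\text{ vanishes}\}.$$
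There are at most $3r(H)$ threads, so the last term has mean at most $6\theta r(H)=\kappa r(H)/2$. Proposition 3.3 yields
$$\sum_{ij\in H}\ell_{ij}\ge\kappa\,r(H)/2.$$

Apply Proposition 3.4 to $G_0$, and put $\beta_{ij}:=\sum_{H\ni ij}\alpha_H$. Then $\beta\in\mathcal B$. By (12), the resulting feedback vertex set $F$ of $G_0$ satisfies
$$w(F)\le4\sum_H\alpha_Hr(H)\le\frac8\kappa\sum_{ij}\beta_{ij}\ell_{ij}\le\frac{32\,\Gamma}\kappa.$$

*Step 3: cutting off the firms where $z$ is large.* We use a random threshold, as is customary in cut problems. Draw $t$ uniformly from $(0,\theta)$, and put
$$Z_t:=\{i:z_i>t\},\qquad W_t:=\{i:|z_i-t|\le2u_i\}.$$
If a link leaves $Z_t$, then $t$ lies between the values of $z$ at its ends. By (13), the end with the larger $u$ belongs to $W_t$.

Moreover, $\mathbf P(i\in Z_t)\le z_i/\theta$ and $\mathbf P(i\in W_t)\le4u_i/\theta$. So for some $t$,
$$w(W_t)+\rho(Z_t)\le17\,\Gamma/\theta=204\,\Gamma/\kappa.$$

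Take $W:=W_t\cup F$. Each component of $G-W$ lies inside $Z_t$ or is disjoint from it. In the second case it lies in $G_0-F$, and is a tree. Hence $Z(W)\subseteq Z_t$, and
$$\tau\le w(F)+w(W_t)+\rho(Z_t)\le236\,\Gamma/\kappa.\quad■$$

**COROLLARY 4.1** (Where convexity is needed). *Suppose all $w_i>0$. Then $d\le\delta$ holds for every game of type $(G,w,\rho)$ if and only if each component of $G$ is a tree or has $\rho_i=0$ at all its firms. Otherwise, some game of that type has zero duality gap and an empty core.*

*Proof.* With positive $w$, the stated condition is equivalent to $\tau=0$. Apply Proposition 2.1 and Theorem 4.1. ■

In particular, one nonconvex firm can empty the core without lying on any cycle. It is enough that some path connects it to one.

The theorem also applies outside production. Call a characteristic function a *$(G,w)$-graph game* if it satisfies (6) and (7). Such a game is subadditive, unlinked groups gain nothing by merging, and player $i$ adds at most $w_i$ to the savings of any coalition. Let $\varepsilon$ be the least nonnegative number for which some $c$ has $c(I)=C_I$ and $c(S)\le C_S+\varepsilon$ for all $S$. When the core is empty, this is the least-core value.

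**COROLLARY 4.2** (Games on interaction graphs). *Let $\tau_w(G)$ be the minimum weight of a feedback vertex set. Every $(G,w)$-graph game has $\varepsilon\le d\le\tau_w(G)$. Some $(G,w)$-graph game has $\varepsilon\ge10^{-9}\tau_w(G)$.*

*Proof.* Adding $d$ to one coordinate of an optimal stable profile shows $\varepsilon\le d$. When $Z$ is empty, the construction in Proposition 2.1 uses only (6) and (7). So $d\le\tau_w(G)$.

Conversely, take the game of Theorem 4.1 with $\rho\equiv+\infty$. It is a $(G,w)$-graph game. Its three coalitions give $2C_I=\sum_kc(S_k)\le3\varepsilon$. By (11), $\varepsilon\ge2\Gamma/3\ge\kappa\tau_w(G)/354$. ■

**EXAMPLE 4.1** (Three partners each). For separable games, Theorem 4.2 of [8] bounds the deficit independently of the number of firms. Now let $G$ be any $3$-regular network, with $w\equiv\rho\equiv1$.

Given $W$, the set $U=I\setminus(W\cup Z(W))$ induces a forest whose outside neighbours all lie in $W$. Counting degrees gives $3|U|\le2|U|+3|W|$. Hence $|I|\le4|W|+|Z(W)|$, and $\tau\ge|I|/4$. On every such network, the worst deficit among games with zero duality gap is therefore of order $|I|$. ■

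**EXAMPLE 4.2** (Both terms at once). Suppose $\tau>0$. The game in Theorem 4.1 then uses all three colours, for otherwise $I$ would be one of the $S_k$. Let $\mathbb E=\mathbb Y=\mathbb R$ and $\Delta\ge0$. Give one firm of each colour the penalty $h_i(e):=\Delta\operatorname{dist}(e,\{-1,1\})$, which is nonconvex when $\Delta>0$.

Then $h_{S_k}(0)=0$ and $h_I(0)=\Delta$, while $h_i^*\ge0=h_i^*(0)$. So $C_I$ rises by $\Delta$, and the three costs $C_{S_k}$ and the dual value stay as they were. The new game has the same type, with $\delta=\Delta$ and $d\ge\delta+10^{-9}\tau$. ■

## 5. Conclusion

For the pairwise synergies studied here, the bound $d\le\delta$ extends at the price of one additional term, the feedback cost $\tau$. On no network, and for no distribution of stakes and nonconvexities, can that term be reduced by more than an absolute factor. The statement concerns the worst game of each type, and it leaves the size of $\delta$ itself aside. The best constant in Theorem 4.1 remains open.
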